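# How Many Zeros Identify a Factor? A Curvature Criterion and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zeros in the loading matrix can resolve the rotational indeterminacy of a factor model. We determine how many are needed. With $n$ outcomes, $T\asymp n$ periods and smoothly distributed non-zero loadings, order $n^{1/4}\sqrt{\log n}$ suitably placed zeros suffice to estimate a loading vector at rate $n^{-1/2}$. The guarantee for the $\ell_1$-rotation (Freyaldenhoven 2025) requires order $n/\log n$ zeros and gives rate $n^{-1/4}$. Our estimator also determines which loading vectors are identified. In a Gaussian design we obtain the exact threshold, including its constant.

JEL codes: C38, C51, C55

KEYWORDS: identification, factor models, sparsity, local factors, detection threshold

## 1 Introduction

Principal components estimate the space spanned by the loading vectors of a factor model, but economic interpretation requires the vectors themselves. Freyaldenhoven (2025) shows that those of local factors can be recovered by listing the local minima of the $\ell_1$-norm across rotations and keeping the sparsest. His main result (Theorem 4) states that one of the $r$ resulting vectors estimates a given local loading vector at rate $n^{-1/4}$.

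That theorem needs many zeros. Let $s_k$ be the minimum, over the other factors $l$, of the number of outcomes affected by $l$ but not by $k$. Its hypotheses force $s_k$ to be at least of order $n/\log n$ (Remark 1 below). It also does not say which of the estimated vectors can be interpreted, a question left open in his Remark 6.

We search for the corners of the $\ell_1$-norm instead of its minima. Our first result (Theorem 1) stays in his setting of fixed loadings. Under uniform versions of his conditions on the initial estimate, it removes his $\ell_1$-condition and improves the rate to $n^{-1/2}$, up to logarithms.

Our main result (Theorem 2 and Corollary 1) treats the non-zero loadings as draws from unknown smooth densities. It allows any pattern of zeros, including global and nested factors. Starting from principal components, we recover every loading vector with
$$s_k\ge C\,n^{1/4}\sqrt{\log n}$$
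at rate $n^{-1/2}$. Moreover, every vector we report estimates a true loading vector at that rate.

This amount of sparsity cannot be reduced. In a Gaussian design, Theorem 3 shows that recovery changes from impossible to $\sqrt n$-consistent at
$$s^*=\big(\sqrt2\,(r-1)\,nT^{-1/2}\log T\big)^{1/2}$$
zeros.

Counting small loadings, and testing whether the count is significant, are old ideas in psychometrics (Thurstone 1947, Bargmann 1955, Cattell and Muerle 1960). Katz and Rohlf (1974) smooth the count, while Jennrich (2006) and Liu et al. (2023) study concave and $L^p$ losses. Rohe and Zeng (2023) and Bing et al. (2023) justify Varimax and a variant of it when the loadings have excess kurtosis. In the Gaussian design near our threshold, excess kurtosis vanishes asymptotically.

Besides Freyaldenhoven (2025), the closest work is Cui et al. (2026), who obtain oracle inference from a folded concave criterion. They require a lower bound on the non-zero loadings and, for every factor, enough outcomes affected by that factor alone. Our main result needs neither condition, although it does not provide confidence intervals.

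Our proofs borrow from signal detection. Scanning for structure among random points is studied by Arias-Castro et al. (2006), and kernel scans with sharp constants by Dümbgen and Spokoiny (2001). The lower bound uses the truncated second moment method, as in Butucea and Ingster (2013).

Section 2 fixes notation and Section 3 motivates the criterion. Section 4 contains the recovery theorems, and Section 5 applies them to principal components. Section 6 shows that the threshold is sharp.

## 2 Preliminaries

The model is
$$\underset{(T\times n)}{X}=\underset{(T\times r)}{F}\ \underset{(r\times n)}{\Lambda^{*\prime}}+\underset{(T\times n)}{e},\tag{1}$$
where $r\ge2$ is fixed and known. The matrix $\Lambda^*$ has columns $\lambda^*_{\bullet k}$ and rows $\lambda_i^*$, the latter written as column vectors. Factor $k$ has a non-random active set $\mathcal A_k$, outside of which its loadings are zero or small. Define
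$$s_k=\min_{l\ne k}|\mathcal A_l\setminus\mathcal A_k|.\tag{2}$$
If $s_k=0$, a multiple of another loading vector can be added to $\lambda^*_{\bullet k}$ without enlarging its active set.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mu_1\ge\dots\ge\mu_r$ for eigenvalues. The coordinate vectors are $\iota_k$. The vector $w_S$ agrees with $w$ on $S$ and is zero elsewhere, and $w_{-k}=w-w_k\iota_k$. Distance up to sign is $\Delta(u,v)=\min(\|u-v\|,\|u+v\|)$. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ may change between occurrences.

**Assumption 1.** *We observe $\Lambda^0=(\Lambda^*+E)H$ with $\Lambda^{0\prime}\Lambda^0/n=I$. For a constant $\kappa$, $\|H\|,\|H^{-1}\|\le\kappa$ w.h.p. Each row satisfies $\|E_i\|=O_p(n^{-1/2})$, and $\|E\|_F=O_p(1)$.*

This is Freyaldenhoven's Assumption 3 with two additions. Its rate also holds in mean square, and the bound on $\|H\|$ excludes asymptotically collinear loading vectors. We always work on the event that $\|H\|,\|H^{-1}\|\le\kappa$.

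Let $y_i$ be the rows of $Y=\Lambda^*+E$, so that $z_i=H'y_i$ are the rows of $\Lambda^0$. The direction belonging to factor $k$ is $u_k=H^{-1}\iota_k/\|H^{-1}\iota_k\|$. For a unit vector $u$ and $w=Hu$,
$$u'z_i=w'y_i,\qquad \Delta(u,u_k)\le2\kappa\|w_{-k}\|,\qquad |w_k|\ge\kappa^{-1}-\kappa\,\Delta(u,u_k).\tag{3}$$
The middle bound follows by normalizing the second term in $u-w_kH^{-1}\iota_k=H^{-1}w_{-k}$.

It suffices to estimate $u_k$. Indeed, $\Lambda^0u_k=\sqrt n\,Y_{\bullet k}/\|Y_{\bullet k}\|$ and $\|Y_{\bullet k}\|\ge\sqrt n/\kappa$. Suppose $\Delta(u,u_k)=O_p(\epsilon)$ with $\epsilon\ge n^{-1/2}$, and let $\bar\lambda_{\bullet k}$ be $\lambda^*_{\bullet k}$ scaled to length $\sqrt n$. Then $\tilde\lambda=\pm\Lambda^0u$, with the appropriate sign, satisfies
$$\frac1n\|\tilde\lambda-\bar\lambda_{\bullet k}\|^2=O_p(\epsilon^2),\qquad \tilde\lambda_i=\bar\lambda_{ik}+O_p(\epsilon)\tag{4}$$
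for each $i$ with $\lambda_i^*=O_p(1)$. Freyaldenhoven's Theorem 4 is (4) with $\epsilon=n^{-1/4}$.

## 3 Intuition

### 3.1 A Stylized Example

Let $r=2$, and let all loadings be standard normal except for $s$ zeros in the first column. The points $z_i$ form a diffuse cloud, with $s$ extra points within about $h=n^{-1/2}$ of one line through the origin.

Every strip of width $h$ through the origin contains about $nh=\sqrt n$ points by chance. This background can be estimated from the adjacent strips and subtracted. The remaining fluctuation has order $\sqrt{nh}=n^{1/4}$, and searching over directions costs a factor $\sqrt{\log n}$.

With more factors, an excess count is not enough. If two factors share many zeros, every combination of their loading vectors has those zeros. We must also check that the extra points spread in all $r-1$ directions of the hyperplane. This calls for a matrix-valued count.

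### 3.2 Connection to Existing Rotation Criteria

Let $K$ be the even, piecewise linear function through $(0,1)$, $(1,1)$, $(2,-1)$ and $(4,0)$ that vanishes outside $[-4,4]$. Then $|K|\le1$, $K$ is 2-Lipschitz, and $\int K=0$. Put $\psi(z)=zz'/(1+\|z\|^2)^2$. This map is Lipschitz, with $\|\psi(z)\|\le1/4$ and $\|z\|\,\|\psi(z)\|\le1/2$. For a bandwidth $h$, define
$$M(u)=\sum_{i=1}^nK(u'z_i/h)\,\psi(z_i),\qquad Q(u)=\prod_{j=1}^{r-1}\max\{\mu_j(M(u)),0\}.\tag{5}$$

Consider the weighted $\ell_1$-norm $\sum_i|u'z_i|/(1+\|z_i\|^2)^2$. If the absolute value is convolved with a density $g$, its Hessian becomes $2\sum_ig(u'z_i)\psi(z_i)$. Since $\int K=0$, the matrix $M(u)$ is proportional to a difference of two such Hessians. Thus $Q$ measures curvature in excess of the smooth background. Zeros create this curvature whether or not they create a local minimum.

## 4 Maximizing Curvature

**Algorithm 1.** *Choose $0<h\le d<1$, a threshold $\tau>0$, and a finite $(h/n)$-net $\mathcal U$ of the unit sphere.*

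1. *Keep each $u\in\mathcal U$ such that $\mu_{r-1}(M(u))\ge\tau$ and $Q(u)\ge Q(v)$ for all $v\in\mathcal U$ with $\Delta(u,v)\le d$.*
2. *Among these, choose a maximal subset whose pairwise distances $\Delta$ exceed $d$. Call its members candidates.*
3. *If there are at most $r$ candidates, report all of them. Otherwise, visit them in decreasing order of $Z(u)=\#\{i:|u'z_i|\le d^r/\log n\}$. Report a candidate if its distance from the span of those already reported is at least $d$.*

At most $r$ vectors are reported. Both recovery theorems rest on the following deterministic lemma. For a given $k$, let
$$G_k=\sum_{i\notin\mathcal A_k}\psi(z_i),\qquad P_k(u)=\sum_{i\notin\mathcal A_k}\mathbf 1\{|u'z_i|\le4h\}\,\psi(z_i),$$
and let $\mathcal N_k$ be the set of unit vectors with $\Delta(u,u_k)\le2d$.

**Lemma 1.** *Let $b\ge1$ and $\epsilon\le d/2$. Suppose that*

*(i) $\|\sum_{i\in\mathcal A_k}K(u'z_i/h)\psi(z_i)\|\le b$ for all $u\in\mathcal N_k$;*

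*(ii) $u_k'G_ku_k\le b$ and $\sum_{i\notin\mathcal A_k}\mathbf 1\{|u_k'z_i|>h\}\psi(z_i)\preceq G_k/4+bI$;*

*(iii) $\mu_{r-1}(G_k)\ge16b$;*

*(iv) if $u\in\mathcal N_k$ and $P_k(u)+bI\succeq8^{-r}G_k$, then $\Delta(u,u_k)\le\epsilon$.*

*Then every candidate within $d/2$ of $u_k$ is within $\epsilon$ of it. If also $\mu_{r-1}(G_k)\ge8^r\tau$, such a candidate exists.*

*Proof.* Take $\bar u\in\mathcal U$ within $h/n$ of $u_k$. The bounds on $K$ and $\psi$ give $\|M(\bar u)-M(u_k)\|\le1$. Since $K(t)\ge1-2\cdot\mathbf 1\{|t|>1\}$, (i) and (ii) give $M(\bar u)\succeq G_k/2-4bI$. By (iii),
$$Q(\bar u)\ge4^{1-r}\Pi,\qquad\text{where }\Pi=\prod_{j<r}\mu_j(G_k).$$

Now let $u\in\mathcal N_k$ satisfy $Q(u)\ge Q(\bar u)$. By (i),
$$M(u)\preceq P_k(u)+bI\preceq G_k+bI.$$
Hence $\det(P_k(u)+bI)\ge bQ(u)$. By (ii) and (iii), $\det(G_k+bI)\le2^rb\,\Pi$. The eigenvalues of
$$(G_k+bI)^{-1/2}(P_k(u)+bI)(G_k+bI)^{-1/2}$$
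therefore lie in $(0,1]$ and have product at least $8^{-r}$. So each is at least $8^{-r}$, and (iv) gives $\Delta(u,u_k)\le\epsilon$. Since $\mu_j(M(u))\le2\mu_j(G_k)$ for $j<r$, we also obtain $\mu_{r-1}(M(u))\ge8^{-r}\mu_{r-1}(G_k)$.

These conclusions apply to a maximizer $u^\circ$ of $Q$ on $\mathcal U\cap\mathcal N_k$. They also apply to any candidate within $d$ of $u^\circ$, because it lies in $\mathcal N_k$ and has $Q\ge Q(u^\circ)$. This proves the first claim. If $\mu_{r-1}(G_k)\ge8^r\tau$, then $u^\circ$ passes Step 1, and by maximality some candidate is within $d$ of it. □

### 4.1 Fixed Loadings

**Assumption 2.** *The loadings are non-random and uniformly bounded, and $\max_i\|E_i\|=o_p(1/\log n)$. For the factor $k$ under consideration, $|\lambda^*_{ik}|\ge c_*>0$ on $\mathcal A_k$, and*
$$\sum_{i\notin\mathcal A_k}|\lambda^*_{ik}|=O(\sqrt n),\qquad\max_{i\notin\mathcal A_k}|\lambda^*_{ik}|=o(1/\log n).$$

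Apart from uniform consistency of the initial estimate, these are parts (a), (c) and (d) of Freyaldenhoven's Assumption 2.

**Definition 1.** *We write $k\in\mathcal I_{\ell_0}$ if, for every fixed $c>0$ and all large $n$, each $x\in\mathbb R^r$ with $x_k=0$ and $\|x\|\ge c$ satisfies*
$$\#\Big\{i\notin\mathcal A_k:|x'\lambda_i^*|>\tfrac1{\log n}\Big\}>\#\Big\{i\in\mathcal A_k:|\lambda^*_{ik}-x'\lambda_i^*|<\tfrac1{\log n}\Big\}.\tag{6}$$

His Definition 4 imposes this comparison for all $x\ne0$. We use the weaker form because the left side vanishes for $x$ near zero.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $k\in\mathcal I_{\ell_0}$. Let $h=n^{-1/2}\log^5n$ and $\tau=n/\log^4n$, and let $d$ be a sufficiently small constant. Then w.h.p. Algorithm 1 reports a vector within $\epsilon=n^{-1/2}\log^7n$ of $u_k$, so that (4) holds with this $\epsilon$.*

*Proof.* The following statements hold w.h.p. In particular, the $y_i$ and $z_i$ are uniformly bounded.

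*Step 1: a lower bound on $G_k$.* Let $x$ be a unit vector with $x_k=0$. Since $\|Yx\|\ge\sqrt n/\kappa$ and the rows are bounded, at least $cn$ rows have $|x'\lambda_i^*|\ge c$.

Suppose at least half of them lie in $\mathcal A_k$. Their ratios $\lambda^*_{ik}/x'\lambda_i^*$ are bounded away from zero and infinity in absolute value. By the pigeonhole principle, there is a $t$ with $c\le|t|\le C$ for which the right side of (6), evaluated at $tx$, is at least $cn/\log n$. The same then holds for the left side.

In either case, at least $cn/\log n$ rows outside $\mathcal A_k$ have $|x'\lambda^*_i|\ge c/\log n$. Therefore
$$v'G_kv\ge cn/\log^3n\quad\text{for all unit }v\text{ with }(Hv)_k=0.\tag{7}$$

*Step 2: a candidate.* We apply Lemma 1 with $b=\tau$. By (7), $\mu_{r-1}(G_k)/\tau\to\infty$, which gives (iii) and the condition for existence. For $i\in\mathcal A_k$ and $u\in\mathcal N_k$, we have $|u'z_i|\ge c_*/(2\kappa)-Cd>4h$. This gives (i).

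Next, $\sum_{i\notin\mathcal A_k}|y_{ik}|=O_p(\sqrt n)$. Hence $u_k'G_ku_k=O_p(\sqrt n)$, and only $O_p(\sqrt n/h)=o_p(b)$ rows outside $\mathcal A_k$ have $|y_{ik}|>h/\kappa$. This gives (ii).

For (iv), let $w=Hu$ and assume $w_{-k}\neq0$. Apart from those $o_p(b)$ rows, every row contributing to $P_k(u)$ has $|w_{-k}'y_i|\le5h$. Evaluate the inequality in (iv) at the unit vector proportional to $H^{-1}w_{-k}$. By (7),
$$cn/\log^3n\le Cnh^2/\|w_{-k}\|^2+2b.$$
So $\|w_{-k}\|\le Ch\log^{3/2}n$, and (3) gives (iv). Hence there is a candidate $\hat u$ within $\epsilon$ of $u_k$.

*Step 3: this candidate is reported.* We may assume there are more than $r$ candidates. Uniformly in $i\notin\mathcal A_k$, we have $|\hat u'z_i|=o_p(1/\log n)$. Thus $Z(\hat u)\ge|\mathcal A_k^c|$.

Let $u$ be another candidate, and suppose $w=Hu$ has $|w_k|\ge3d^r$. Since $\Delta(u,u_k)>d/2$, (3) shows that $x=-w_{-k}/w_k$ has norm at least $d/(4\kappa^2)$. A row counted by $Z(u)$ has $|w'\lambda_i^*|\le2d^r/\log n$, and hence
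$$|\lambda^*_{ik}-x'\lambda_i^*|\le\frac{2}{3\log n}.$$
If the row lies outside $\mathcal A_k$, it also has $|x'\lambda_i^*|\le1/\log n$. So (6) gives $Z(u)<|\mathcal A_k^c|$.

Every candidate visited before $\hat u$ therefore has $|(Hu)_k|<3d^r$. Collect those already reported, if any, as the columns of a matrix. Its singular values are at most $\sqrt r$, and by Gram–Schmidt their product is at least $d^{r-1}$. The smallest is thus at least $cd^{r-1}$. It follows that $|(Hv)_k|\le Cd$ for every $v$ in their span with $\|v\|\le1$, where $C$ does not depend on $d$.

Since $|(H\hat u)_k|\ge1/(2\kappa)$, the distance from $\hat u$ to that span is at least $(1/(2\kappa)-Cd)/\kappa$. This exceeds $d$ when $d$ is small. □

Theorem 1 does not require $\lambda^*_{\bullet k}$ to be near a local minimum of the $\ell_1$-norm. It therefore dispenses with the condition $k\in\mathcal I_{\ell_1}$ in Freyaldenhoven's Theorem 4.

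**Remark 1.** Suppose Assumption 2 holds for every factor. Step 1 with $x=\iota_l$ then shows that $k\in\mathcal I_{\ell_0}$ implies $s_k\ge cn/\log n$. To work with fewer zeros, we must drop this condition as well.

### 4.2 Random Loadings

Let $S_i=\{k:i\in\mathcal A_k\}$ be the pattern of row $i$. Put $\mathcal P_S=\{i:S_i=S\}$ and $n_S=|\mathcal P_S|$. Let $a_i=(\lambda_i^*)_{S_i}$ be the active part of the row.

**Assumption 3.** *The $a_i$ are independent. There are constants $L$ and $\beta\in[0,1]$ such that, whenever $S_i\ne\emptyset$, $a_i$ has a density $f_i$ on $\mathbb R^{S_i}$ satisfying*
$$f_i(x)\le\frac{L}{(1+\|x\|)^{r+1}},\qquad|f_i(x+t)-f_i(x)|\le\frac{L\|t\|^\beta}{(1+\|x\|)^{r+1}}\quad(\|t\|\le1).\tag{8}$$

The densities are unknown and may differ across rows. Loadings may be asymmetric, dependent within a row, and arbitrarily close to zero. Nondegenerate normal laws satisfy (8) with $\beta=1$, and uniform laws satisfy it with $\beta=0$.

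**Assumption 4.** *We can write $y_i=a_i+\xi_i+\rho_i$, where $(\xi_i)_{i\le n}$ is independent of $(a_i)_{i\le n}$. For non-random sequences $\sigma\le1$ and $m\ge\log n$, w.h.p.*
$$\sum_{i\in\mathcal P_S}\|\xi_i\|^2\le\sigma^2(n_S+\log n)\ \text{ for all }S,\qquad\sum_i\min\{1,\|\rho_i\|^2/h^2\}\le m.$$

The terms $\xi_i$ and $\rho_i$ absorb estimation error and approximate sparsity. The $\xi_i$ may depend on each other, and the $\rho_i$ may depend on anything. Define
$$b_n=\sqrt{nhm}+m+nh^{1+\beta}.$$

**Theorem 2.** *Suppose Assumptions 1, 3 and 4 hold. There are constants $C_1,C_2$, depending only on $(r,L,\kappa)$, with the following property. If*
$$h\ge\max(C_1\sigma,1/n),\qquad d\le1/C_1,\qquad h/d\to0,\qquad\tau\ge C_1b_n/d^2,$$
*then, for any sequence of active sets, w.h.p.:*

*(a) For every $k$ with $s_k\ge C_2\tau$, Algorithm 1 reports a vector within $C_2h$ of $u_k$.*

*(b) Every reported vector is within $C_2h$ of some $u_k$ with $s_k\ge\tau$. Different reported vectors correspond to different $k$.*

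We first establish uniform bounds for each pattern. For a sum of independent, uniformly bounded variables with total variance at most $V$, Bernstein's inequality states that
$$\Pr(|\text{sum}-\text{mean}|>x)\le2\exp\{-x^2/(2V+Cx)\}.\tag{9}$$
Over polynomially many such sums, all deviations are thus w.h.p. at most $C(\sqrt{V\log n}+\log n)$. For the rest of this section, constants depend only on $(r,L,\kappa)$.

**Lemma 2.** *Suppose Assumptions 1, 3 and 4 hold, $h\ge1/n$ and $h/d\to0$. Let $\eta=d/(4\kappa\sqrt r)$. Then w.h.p., for all $S\ne\emptyset$ and $\|w\|\le\kappa$:*

*(a) $\#\{i\in\mathcal P_S:|w'y_i|\le t\}\le C(n_St/\|w_S\|+m)$ for all $t\ge h$, provided $w_S\neq0$. The same holds with $\tilde y_i=a_i+\xi_i$ in place of $y_i$.*

*(b) If $\|w_S\|\ge\eta$, then $\|\sum_{i\in\mathcal P_S}K(w'y_i/h)\psi(z_i)\|\le Cb_n/d^2$.*

*(c) At most $n_S/4+Cm$ rows in $\mathcal P_S$ have $\|a_i\|>C$.*

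*Proof.* Condition on $(\xi_i)$ satisfying the bounds in Assumption 4. The $\tilde y_i$ are then independent. By (8), $\Pr(\|a_i\|>R)\le C/R$. Together with (9), this gives (c). It also gives $\max_i\|\tilde y_i\|\le2n^2$ w.h.p.

For (a), the claim is trivial if $\|w_S\|\le t$. By (8), every unit projection of $a_i$ within $\mathbb R^S$ has density at most $C$. Hence $\Pr(|w'\tilde y_i|\le t)\le Ct/\|w_S\|$. Apply (9) for $w$ in an $n^{-4}$-net and for dyadic multiples $t\le4\kappa$ of $h$. Rounding $w$ to the net at most doubles the required $t$ and at most halves $\|w_S\|$. This proves (a) for $\tilde y_i$.

At most $m$ rows have $\|\rho_i\|>h$. For the others, $|w'y_i|\le t$ implies $|w'\tilde y_i|\le(1+\kappa)t$. This proves (a) for $y_i$.

For (b), first treat $w$ and $H$ as non-random, and consider the summand $K(w'\tilde y_i/h)\psi(H'\tilde y_i)$. Its entries have variance at most $Ch/\eta$. To bound its mean, write $a_i=t\nu+x$ with $\nu=w_S/\|w_S\|$ and $x\perp\nu$. Set $t_0=-w'\xi_i/\|w_S\|$ and
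$$g(t,x)=\psi\big(H'(t\nu+x+\xi_i)\big)\,f_i(t\nu+x).$$
Because $\int K=0$, the mean equals
$$\iint K\big(\|w_S\|(t-t_0)/h\big)\,[g(t,x)-g(t_0,x)]\,dt\,dx.$$
On the support of the integrand, $|t-t_0|\le4h/\eta\le1$. There the bracket has norm at most $C|t-t_0|^\beta(1+\|x\|)^{-r-1}$. The mean therefore has norm at most $C(h/\eta)^{1+\beta}$.

By (9), the sum over $\mathcal P_S$ has norm at most $Cb_n/d^2$ on an $n^{-4}$-net of the admissible pairs $(w,H)$. The sum is $Cn^4$-Lipschitz in $(w,H)$, so the bound holds for all such pairs, including data-dependent ones.

It remains to replace $\tilde y_i$ by $y_i$. Rows with $\|\rho_i\|>h$ change the sum by at most $m$. Any other row changes it by at most $C\|\rho_i\|/h$, and only if $|w'y_i|\le(4+\kappa)h$. By (a) and Cauchy–Schwarz, these changes total at most $C\sqrt{(nh/d+m)m}\le Cb_n/d^2$. □

*Proof of Theorem 2.* We work on the events in Assumption 4 and Lemma 2. Generic constants do not depend on $C_1$.

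*Step 1: quadratic forms.* Put $\delta_i=y_i-a_i$. Since $\sigma\le h$ and $nh^2\le b_n$,
$$\sum_i\min(1,\|\delta_i\|^2)\le Cb_n.$$
Call row $i$ noisy if $\|\delta_i\|>h/\kappa$. At most $\theta n_S+Cm$ rows in $\mathcal P_S$ are noisy, where $\theta=4\kappa^2/C_1^2$. We take $C_1$ large enough that $\theta\le1/4$.

Let $v$ be a unit vector and $x=Hv$. For $i\in\mathcal P_S$, the vectors $y_i$ and $\delta_i$ agree outside $S$, and $\|y_i\|\le\kappa\|z_i\|$. Thus $v'\psi(z_i)v\le C\|x_S\|^2+C\min(1,\|\delta_i\|^2)$. For every $\mathcal B\subseteq\mathcal P_S$, it follows that
$$\sum_{i\in\mathcal B}v'\psi(z_i)v\le C|\mathcal B|\,\|x_S\|^2+Cb_n.\tag{10}$$
In the other direction,
$$\sum_{i\in\mathcal P_S}v'\psi(z_i)v\ge c\,n_S\|x_S\|^2-Cb_n.\tag{11}$$
To see this, set $t=c_0\|x_S\|$ for a small constant $c_0$. If $t<h$, then $n_S\|x_S\|^2\le Cb_n$ and (11) is trivial. Otherwise, remove the noisy rows, the rows with $|x'y_i|\le t$, and the rows with $\|a_i\|>C$. By Lemma 2(a) and (c), at least $n_S/4-Cm$ rows remain. Each contributes at least $c\|x_S\|^2$.

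Let $n_{lk}=|\mathcal A_l\setminus\mathcal A_k|$. Summing (11) over patterns that do not contain $k$ gives
$$v'G_kv\ge c\sum_{l\ne k}n_{lk}x_l^2-Cb_n,\qquad\text{and hence}\qquad\mu_{r-1}(G_k)\ge cs_k-Cb_n.\tag{12}$$

*Step 2: Lemma 1 applies whenever $s_k\ge\tau$.* Set $b=C_3b_n/d^2$. We choose $C_3$ large first, and then $C_1/C_3$ large, so that $\tau/b$ is large.

For $u\in\mathcal N_k$ and $w=Hu$, (3) gives $|w_k|\ge\eta$. Lemma 2(b), summed over patterns containing $k$, gives (i).

The first part of (ii) follows from (10), because $(Hu_k)_S=0$ when $k\notin S$. A row $i\notin\mathcal A_k$ with $|u_k'z_i|>h$ is noisy. By (10), the quadratic form of these rows is at most
$$C\theta\sum_{l\ne k}n_{lk}x_l^2+Cb_n.$$
For small $\theta$, (12) gives the second part of (ii). It also gives (iii).

For (iv), fix $l\ne k$ with $w_l\ne0$, and evaluate the assumed inequality at $v=u_l$. By (10), patterns without $l$ contribute at most $Cb_n$ to $v'P_k(u)v$. By (10) and Lemma 2(a), the remaining patterns contribute at most $Cn_{lk}h/|w_l|+Cb_n$. With (12), this yields
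$$c\,n_{lk}\le Cn_{lk}h/|w_l|+Cb.$$
Since $n_{lk}\ge\tau$ and $\tau/b$ is large, $|w_l|\le Ch$. By (3), condition (iv) holds with $\epsilon=C_2h$, which is eventually below $d/2$.

Finally, if $s_k\ge C_2\tau$ with $C_2$ large, (12) gives $\mu_{r-1}(G_k)\ge8^r\tau$.

*Step 3: there are no other candidates.* Let $u$ be a candidate and $w=Hu$. Choose $k$ to maximize $|w_k|$, so that $|w_k|\ge\eta$. Fix any $l\ne k$. Since $\mu_{r-1}(M(u))\ge\tau$, the plane spanned by $u_k$ and $u_l$ contains a unit vector $v$ with $v'M(u)v\ge\tau$.

Patterns containing $k$ contribute at most $Cb$ to this quadratic form, by Lemma 2(b). Patterns containing neither $k$ nor $l$ contribute at most $Cb_n$, by (10). The rows in $\mathcal A_l\setminus\mathcal A_k$ must therefore contribute at least $\tau/2$.

Each row contributes at most $1/4$, so $n_{lk}\ge\tau$. Also $|w_l|<\eta$, since otherwise Lemma 2(b) would bound their contribution by $Cb$. As $l$ was arbitrary, $s_k\ge\tau$, and (3) gives
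$$\Delta(u,u_k)\le2\kappa\sqrt r\,\eta=d/2.$$

Candidates are more than $d$ apart, so no two have the same $k$. There are thus at most $r$ candidates, and all are reported. Both claims now follow from Step 2 and Lemma 1. □

**Remark 2.** Part (b) answers, for this model, the question in Freyaldenhoven's Remark 6: every reported vector can be interpreted. It also provides a test for identified local factors, which rejects when at least one vector is reported. The rejection probability tends to zero if $\max_ks_k<\tau$, and to one if $\max_ks_k\ge C_2\tau$.

**Remark 3.** Theorem 2 is informative even if the estimation error depends arbitrarily on the loadings. Suppose Assumptions 1 and 3 hold, and $\sum_{i\notin\mathcal A_k}|\lambda^*_{ik}|=O_p(\sqrt n)$ for all $k$. Then Assumption 4 holds with $\xi_i=0$, $h=n^{-1/4}$, and any $m$ with $m/n^{3/4}\to\infty$. So $s_k/n^{3/4}\to\infty$ suffices for the rate $n^{-1/4}$, even when $\beta=0$.

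## 5 Starting from Principal Components

Now let $\Lambda^0$ be $\sqrt n$ times the leading $r$ right singular vectors of $X$. We need a version of the familiar expansion of Bai (2003).

**Lemma 3.** *Suppose $T\asymp n$ and $\|e\|=O_p(\sqrt n)$. Suppose the eigenvalues of $F'F/T$ and $\Lambda^{*\prime}\Lambda^*/n$ lie w.h.p. in a fixed compact subset of $(0,\infty)$. Then w.h.p.*
$$\Lambda^0=(\Lambda^*+\Xi+R)H,\qquad\Xi=e'F(F'F)^{-1},$$
*where $\|\Xi\|_F=O_p(1)$, $\|R\|_F=O_p(n^{-1/2})$ and $(HH')^{-1}=\Lambda^{*\prime}\Lambda^*/n+O_p(n^{-1/2})$.*

*Proof.* We have $X'X\Lambda^0=\Lambda^0D^2$, where the diagonal entries of $D$ have order $n$ by Weyl's inequality. Put $A=\Lambda^{*\prime}\Lambda^0$. The matrix $FA=X\Lambda^0-e\Lambda^0$ has smallest singular value at least $cn^{3/2}$ w.h.p., so $\|A^{-1}\|=O_p(1/n)$.

Let $V=e\Lambda^0A^{-1}$ and $B=F'(F+V)$. Then $\|V\|=O_p(1)$ and $\|B^{-1}-(F'F)^{-1}\|=O_p(n^{-3/2})$. Moreover,
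$$\Lambda^0D^2A^{-1}B^{-1}=X'(F+V)B^{-1}=\Lambda^*+\Xi+R,$$
where $R=e'F\{B^{-1}-(F'F)^{-1}\}+e'VB^{-1}$. The bounds on $\Xi$ and $R$ follow from $\|e\|,\|F\|=O_p(\sqrt n)$. Take $H^{-1}=D^2A^{-1}B^{-1}$. The last claim follows from $(HH')^{-1}=Y'Y/n$. □

**Corollary 1.** *Suppose Assumption 3 and the conditions of Lemma 3 hold, and $F$, $e$ and $\Lambda^*$ are independent. Let $\mathrm{vec}(e)$ be centered Gaussian, with covariance matrix bounded in operator norm. Let the inactive loadings be either non-random and uniformly $O(n^{-1/2})$, or i.i.d. $N(0,1/n)$ and independent of the active ones. Put*
$$\bar s=n^{1/4}\sqrt{\log n}+n^{(1-\beta)/2}.$$
*For a suitable constant $d$, and suitable $h\asymp n^{-1/2}$ and $\tau\asymp\bar s$, Algorithm 1 recovers every loading vector with $s_k\ge C\bar s$, in the sense of (4) with $\epsilon=n^{-1/2}$. Every reported vector estimates a distinct true loading vector at that rate.*

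*Proof.* Let $\rho_i$ be the $i$th row of $R$. Let $\xi_i$ be the $i$th row of $\Xi$ plus the inactive part of $\lambda_i^*$. Given $F$, the vector $\mathrm{vec}(\Xi)$ is Gaussian with covariance at most $(C/n)I$ w.h.p. With Lemma 3, this verifies Assumption 1.

By Chebyshev's inequality, $\Pr(\chi_q^2>2q+\log n)\to0$ uniformly in $q$. Also $\|R\|_F^2/h^2=O_p(1)$. So Assumption 4 holds with $\sigma=Cn^{-1/2}$ and $m=\log n$. Then $b_n\asymp\bar s$, and Theorem 2 applies. □

For $\beta\ge1/2$, the threshold $\bar s$ has order $n^{1/4}\sqrt{\log n}$. The factors may be correlated, and the errors may be correlated both over time and across outcomes.

**Remark 4.** Gaussian errors and knowledge of the constants can both be avoided at a logarithmic cost. Replace Gaussianity by $\max_i\mathbb E\|F'e_{\bullet i}\|^2\le CT$. Markov's inequality then gives Assumption 1, and Assumption 4 with $\sigma^2=(\log\log n)/n$. For $\beta\ge1/2$, Theorem 2 applies with the explicit choices
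$$h=n^{-1/2}\log\log n,\qquad d=1/\log\log n,\qquad\tau=n^{1/4}\log n.$$

## 6 The Sharp Threshold

Consider the following Gaussian design, with $T\asymp n$. Draw all entries of $F$, $e$ and $\Lambda^*$ independently from $N(0,1)$. Then set each $\lambda^*_{i1}$ to zero independently with probability $p=\alpha s^*/n$, where $\alpha\geq0$ is fixed and
$$s^*=\big(\sqrt2\,(r-1)\,nT^{-1/2}\log T\big)^{1/2}.$$
Thus $s_1/s^*\to\alpha$ in probability. Conditionally on the active sets, this design is covered by Corollary 1 with $\beta=1$.

Fix any sequence $\epsilon_n\to0$. We say that a list of $r$ estimated vectors *succeeds* if one of them is within $\epsilon_n\sqrt n$ of $\pm\bar\lambda_{\bullet1}$.

**Theorem 3.** *In the Gaussian design:*

*(a) If $\alpha>1$, a rotation of the principal components satisfies (4) for $k=1$ with $\epsilon=n^{-1/2}$.*

*(b) If $\alpha<1$, the success probability of every list computed from $X$ tends to zero. Moreover, the total variation distance between the law of $X$ and its law under $\alpha=0$ tends to zero.*

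*Proof of (a).* Let $h=T^{-1/2}$, and let $\phi$ be the standard normal density. Choose $\zeta>0$ with $\alpha(1-2\zeta)>1+4\zeta$. Smooth, compactly supported functions with integral zero are dense in $L^2(\mathbb R)$. So there is such a function $J$ with $\int J^2=1$ and $\int J\phi\ge(1-\zeta)\|\phi\|_{L^2}$.

Let $\hat u$ maximize $\sum_iJ(u'z_i/h)$ over the unit sphere. Since $\|\phi\|_{L^2}^2=1/(2\sqrt\pi)$,
$$t^*:=\big(2(r-1)\phi(0)\,nh\log(1/h)\big)^{1/2}=s^*\|\phi\|_{L^2}.$$

Put $w=Hu/\|Hu\|$ and $\tilde y_i=\lambda_i^*+\Xi_i$. By Lemma 3, $\|Hu\|=1+O_p(h)$ uniformly in $u$, and $\|R\|_F/h=O_p(1)$. By Lemma 2(a) and $s_1=o_p(nh)$, slabs $\{|w'y_i|\le Ch\}$ contain $O_p(nh)$ rows, uniformly in $w$.

Replacing $Hu$ by $w$ thus changes the criterion by $O_p(nh^2)$. Removing $R$ changes it by $O_p(\sqrt{nh})$, by the last step in the proof of Lemma 2. Uniformly in $u$, the criterion therefore equals
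$$V_1(w)+V_0(w)+o_p(t^*),$$
where $V_1$ and $V_0$ sum $J(w'\tilde y_i/h)$ over $\mathcal A_1$ and its complement, respectively.

Condition on $F$ and $\mathcal A_1$. The $\tilde y_i$ are independent centered normal vectors, with covariance $I+(F'F)^{-1}$ on $\mathcal A_1$. The summands of $V_1$ have mean $O(h^2)$ and variance $(1+o(1))\phi(0)h$. An $(h/\log n)$-net of the sphere can be chosen with $O((\log n/h)^{r-1})$ points. By (9), w.h.p. $V_1\le(1+\zeta)t^*$ on this net.

Moving $w$ by at most $h/\log n$ changes a summand by at most $C\|\tilde y_i\|/\log n$, and only within two slabs of width $Ch$. This increment has variance $O(h/\log^2n)$. Apply (9) on an $n^{-4}$-net and extend by Lipschitz continuity, as in Lemma 2. The resulting increments of $V_1$ are uniformly $O_p(\sqrt{nh/\log n})=o_p(t^*)$. Hence $\sup_wV_1(w)\le(1+2\zeta)t^*$ w.h.p.

At $w=\iota_1$, we have $V_1(\iota_1)=O_p(\sqrt{nh})=o_p(t^*)$. The law of large numbers gives
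$$V_0(\iota_1)=\alpha s^*\Big(\int J\phi+o_p(1)\Big)\ge\alpha(1-2\zeta)t^*\quad\text{w.h.p.}$$
The maximizer must therefore have $V_0(w)\ge\zeta t^*$. So at least $cs^*$ rows outside $\mathcal A_1$ satisfy $|w'\tilde y_i|\le Ch$. Lemma 2(a), with $S=\{2,\dots,r\}$ and $m=\log n$, gives $\|w_{-1}\|\le Ch$. The claim follows from (3). □

*Proof of (b). Step 1: a more informative experiment.* Let $O$ be an independent, uniformly distributed orthogonal matrix. Put $B=\Lambda^*O'$, $\Phi=FO'$ and $u=O\iota_1$. Then $X=\Phi B'+e$ and $\lambda^*_{\bullet1}=Bu$. The matrix $\Phi$ is standard normal and independent of $(B,u)$. The vector $u$ is uniform on the sphere.

Reveal $\Phi$. The data are then equivalent to the regression coefficients $B_i+N(0,(\Phi'\Phi)^{-1})$ and independent residuals. Let $\varsigma^2=1/(T+T^{3/4})$. W.h.p. $(\Phi'\Phi)^{-1}\succeq\varsigma^2I$, and on that event the data can be generated by independent randomization from
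$$W_i=\frac{B_i+N(0,\varsigma^2I)}{\sqrt{1+\varsigma^2}},\qquad i\le n.$$
It thus suffices to consider randomized procedures based on $W$. Given $u$, its rows are i.i.d. with law
$$(1-p)N(0,I)+p\,N(0,I-\omega uu'),\qquad\omega=1/(1+\varsigma^2).$$

*Step 2: the likelihood ratio.* Let $\mathbb P_0$ be the law of $W$ when $p=0$. Let $\ell_u$ be the density of $N(0,I-\omega uu')$ relative to $N(0,I)$, and put $g_u=p(\ell_u-1)$. The likelihood ratio is $\mathcal L_u=\prod_i(1+g_u(W_i))$. A Gaussian integral gives
$$\mathbb E_0\,g_ug_v=p^2\big[(1-\omega^2(u'v)^2)^{-1/2}-1\big].\tag{13}$$
Since $1-\omega^2\sim2/T$, we have $n\mathbb E_0g_u^2\sim\alpha^2(r-1)\log T$. Also $\mathbb E_0g_u=0$ and $\sup|g_u|\le Cp\sqrt T\to0$.

A Taylor expansion now shows that, under the alternative $u$, $\log\mathcal L_u$ has variance $O(\log T)$ and mean
$$n\,\mathbb E_0(1+g_u)\log(1+g_u)\sim\tfrac12\alpha^2(r-1)\log T.$$
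Fix $\gamma\in(\alpha^2,1)$, and let $\tilde{\mathcal L}_u=\mathcal L_u\mathbf 1\{\mathcal L_u\le T^{\gamma(r-1)/2}\}$. By Chebyshev's inequality, $\mathbb E_0\tilde{\mathcal L}_u\to1$, uniformly in $u$.

*Step 3: the second moment.* Let $u,v$ be independent and uniform on a fixed subset $\mathcal C$ of the sphere with positive measure. Pairs with $\Delta(u,v)\le T^{-1/2}\log^2T$ contribute at most
$$C\,(T^{-1/2}\log^2T)^{r-1}\,T^{\gamma(r-1)/2}=o(1)$$
to the average of $\mathbb E_0\tilde{\mathcal L}_u\tilde{\mathcal L}_v$. For all other pairs, use (13) and $1-(u'v)^2\ge\Delta(u,v)^2/2$. Since $np^2=O(T^{-1/2}\log T)$,
$$\mathbb E_0\mathcal L_u\mathcal L_v\le\exp\{\sqrt2\,np^2/\Delta(u,v)\}=1+o(1).$$
The average of $\tilde{\mathcal L}_u$ over $\mathcal C$ therefore tends to one in $L^2(\mathbb P_0)$. By Step 2, the average of $\mathcal L_u$ tends to one in $L^1(\mathbb P_0)$. Taking $\mathcal C$ to be the whole sphere proves the claim about total variation.

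*Step 4: estimation.* Fix $\zeta>0$, and partition the sphere into finitely many cells of positive measure and diameter at most $\zeta$. By Step 3, the joint law of $W$ and the cell containing $u$ is within $o(1)$ in total variation of a product law. So any estimator $\hat u$ satisfies
$$\Pr(\Delta(\hat u,u)\le\zeta)\le C\zeta^{r-1}+o(1).$$
Suppose $\tilde\lambda$ is within $\epsilon_n\sqrt n$ of $\pm\bar\lambda_{\bullet1}$. Since $W'B/n\to I$, $\|Bu\|/\sqrt n\to1$ and $\|W\|=O_p(\sqrt n)$, on this event $W'\tilde\lambda/n=\pm u+o_p(1)$. A union bound over the list, followed by $\zeta\downarrow0$, completes the proof. □

For rougher densities, the second term of $\bar s$ dominates. Under approximate sparsity, that term is necessary as well.

**Proposition 1.** *Fix $\beta\in[0,1/2)$ and an integer $q>r$. There are $q$ designs, covered by Corollary 1 conditionally on their active sets and with $L$ independent of $q$, in which $s_1=(1+o_p(1))\,n^{(1-\beta)/2}/q$. Every list has average success probability at most $r/q+o(1)$ across these designs.*

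*Proof.* Choose unit vectors $v_1,\dots,v_q$ on distinct lines, and put $p=n^{-(1+\beta)/2}/q$. Draw the rows of $B$ independently from
$$(1-qp)N(0,I)+p\sum_{j=1}^qN\big(0,I-(1-n^{-1})v_jv_j'\big).$$
Let $X=\Phi B'+e$, with $\Phi$ and $e$ independent and standard normal. In design $j$, take an orthogonal $O_j$ with first column $v_j$, and set $\Lambda^*=BO_j$ and $F=\Phi O_j$. Declare factor 1 inactive on the rows drawn from component $j$. Its loadings there are $N(0,1/n)$, independently of the other coordinates.

After multiplication by $p$, each narrow component has density at most $Cq^{-1}n^{-\beta/2}e^{-\|x\|^2/4}$. Its gradient is bounded by $\sqrt n$ times an envelope of the same form. Since $n^{-\beta/2}\min(1,\sqrt n\|t\|)\le\|t\|^\beta$, the active loadings satisfy (8).

The law of $(X,B)$ is the same in all designs. The targets $Bv_j$ have length $(1+o_p(1))\sqrt n$ and are w.h.p. at least $c\sqrt n$ apart, up to sign. Hence w.h.p. a list of $r$ vectors succeeds for at most $r$ of them. □

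## 7 Conclusion

A vanishing fraction of zeros can identify a loading vector in noisy data. When $T\asymp n$ and the non-zero loadings have smooth densities, order $n^{1/4}\sqrt{\log n}$ zeros are sufficient and, over this class, necessary. The curvature criterion attains this threshold for any pattern of active sets, converges at rate $n^{-1/2}$, and asymptotically reports no spurious vectors.

The results have three limitations. The lower bounds concern designs in which non-zero loadings can be small, and a known gap around zero may lower the threshold. Algorithm 1 searches a grid of order $(n/h)^{r-1}$ points, which is polynomial for fixed $r$ but expensive when there are many factors. Finally, all guarantees are asymptotic, and we have not studied tuning in finite samples.

## References

Ery Arias-Castro, David L Donoho, and Xiaoming Huo. Adaptive multiscale detection of filamentary structures in a background of uniform random points. *The Annals of Statistics*, 34(1), 2006.

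Jushan Bai. Inferential theory for factor models of large dimensions. *Econometrica*, 71(1):135–171, 2003.

Rolf Bargmann. Signifikanzuntersuchungen der einfachen Struktur in der Faktoren-Analyse. *Mitteilungsblatt für Mathematische Statistik*, 7, 1955.

Xin Bing, Xin He, Dian Jin, and Yuqian Zhang. Optimal vintage factor analysis with deflation varimax. arXiv:2310.10545, 2023.

Cristina Butucea and Yuri I Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 19(5B), 2013.

Raymond B Cattell and John L Muerle. The "maxplane" program for factor rotation to oblique simple structure. *Educational and Psychological Measurement*, 20, 1960.

Chengyu Cui, Yunxiao Chen, Jing Ouyang, and Gongjun Xu. Beyond vintage rotation: Bias-free sparse representation learning with oracle inference. arXiv:2602.22590, 2026.

Lutz Dümbgen and Vladimir G Spokoiny. Multiscale testing of qualitative hypotheses. *The Annals of Statistics*, 29(1), 2001.

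Simon Freyaldenhoven. Identification through sparsity in factor models: The $\ell_1$-rotation criterion. Working Paper 20-25, Federal Reserve Bank of Philadelphia, revised June 2025.

Robert I Jennrich. Rotation to simple loadings using component loss functions: The oblique case. *Psychometrika*, 71:173–191, 2006.

Jeffrey Owen Katz and F James Rohlf. Functionplane – a new approach to simple structure rotation. *Psychometrika*, 39:37–51, 1974.

Xinyi Liu, Gabriel Wallin, Yunxiao Chen, and Irini Moustaki. Rotation to sparse loadings using $L^p$ losses and related inference problems. *Psychometrika*, 88(2), 2023.

Karl Rohe and Muzhe Zeng. Vintage factor analysis with Varimax performs statistical inference. *Journal of the Royal Statistical Society, Series B*, 85(4), 2023.

Louis L Thurstone. *Multiple-Factor Analysis*. University of Chicago Press, 1947.
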